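# Max-Stable Dependent Censoring in a Shared Environment: Sharp Identification and Minimax Inference for Unrecorded Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max-stable generalized Cox model, Kendall's tau equals the probability that event and censoring coincide. When such ties are recorded as events, independent subjects reveal only that this probability is at most the proportion of recorded events. We ask what is revealed by $k$ subjects who share the same stochastic clocks. We find the sharp identified set for pairs in closed form. When the event clock has bounded jumps, we find the exact worst-case length of the identified set for every $k$. Under an exponential moment of order $\beta$, the minimax error from $n$ groups of size $k$ is of order
$$\{n\log(ek)\}^{-1/2}+[k\min\{k,\log(en)\}]^{-\beta}$$
for all $n,k\ge1$. Thus no number of independent subjects allows consistent estimation, whereas a single large group does.

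**Keywords:** dependent censoring; generalized Cox processes; Marshall–Olkin copula; Lévy frailty; partial identification; minimax rates.

## 1 Introduction

Right-censored data consist of the minimum $Z=T\wedge C$ of an event time and a censoring time, together with a mark giving its cause. They do not determine the law of $(T,C)$ [17], and the range of compatible survival functions is often wide [13]. Identification is usually restored by fixing a copula [20], by assuming parametric families [3], or by excluding a covariate from one margin [16].

Common-shock models [12] give positive probability to $T=C$. Escobar-Bach and Helali [5] estimate such a model when ties are recorded separately, and observe that the usual mark $\delta=\mathbf 1_{\{T\le C\}}$ does not suffice. Gueye, Helali and Wade [7] determine the loss exactly under max-stability. Their model has a clock $\Psi$, an event loading $a$ and a censoring loading $b$. Independent copies of $(Z,\delta)$ identify $\Psi$ and $a$, while Kendall's tau $\theta=a+b-1$ can be any point of $[0,a]$. Chen and Gui [2] obtain identification from the binary mark by specifying parametric copula and marginal families.

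The generalized Cox construction used in [7] has two ingredients: stochastic clocks, which describe an environment, and exponential thresholds, which describe a subject. Independent sampling gives each subject a new environment. Patients in one centre, or borrowers in one economy, would instead share the clocks. This raises the question studied here: *can subjects who share an environment reveal the ties that none of their records shows, and how many subjects does it take?*

Clustered data have been used against dependent censoring in models with time-constant multiplicative frailties [1, 9], which have no ties. Our latent model is the Lévy-frailty construction of [11, 14]; see also [8]. Its sequence of exits is a marked version of the regenerative compositions of [6]. We are not aware of an identification analysis of this model under binary censoring records.

We first determine exactly what $k$ records identify. The identified intervals for $\theta$ shrink to a point if and only if the event clock has no infinite jumps. For $k=2$ we give both endpoints explicitly. If each shock triggers a given event with probability at most $\rho$, we compute the largest possible length of the interval for every $a$ and $k$. Its maximum over $a$ is
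$$\frac{\sqrt\rho}{\mathsf T_{2k-1}(1/\sqrt\rho)},$$
where $\mathsf T_j$ is the Chebyshev polynomial of degree $j$. We then find the minimax rate for $\theta$ and $b$ at every combination of group size and number of groups. The clock and the Lévy measure are nonparametric throughout.

Several of our tools come from other problems. At one shock, the censoring status of a subject who has the event is a missing outcome. Lee and Weidner [10] bound means of missing outcomes by pooling a few units, and Davezies, D'Haultfœuille and Laage [4] use moment problems and polynomial approximation for partial identification in short panels. Our extremal polynomials are of Bernstein–Szegő type [15]. The minimax argument uses polynomial estimators and moment matching as in Wu and Yang [19], and a transition at $k\asymp\log n$ is known for binomial mixtures [18]. Here the number and sizes of the shocks are unknown, shocks that remove nobody are invisible, and each exit depletes the sample available for the next.

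Section 2 describes the model and the observable rates. Section 3 shows that max-stability of whole groups leads to this model. Section 4 contains the identification results and Section 5 the estimation theory. Section 6 gives numerical examples and Section 7 concludes. All proofs are in Appendix A.

## 2 Generalized Cox Environments and the Observation Scheme

### 2.1 Shared environment construction

An *environment* is a triple $(d_1,d_2,\nu)$, where $d_1,d_2\ge0$ and $\nu$ is a measure on $[0,1]^2\setminus\{(0,0)\}$ with $\int(p+r)\,\nu(dp,dr)<\infty$. Let $(u_l,p_l,r_l)$ be the points of a Poisson process with intensity $du\otimes\nu$, and put
$$L^1_u=d_1u-\sum_{u_l\le u}\log(1-p_l),\qquad L^2_u=d_2u-\sum_{u_l\le u}\log(1-r_l).$$
The values $p=1$ and $r=1$ give infinite jumps and are allowed. For integers $x,y\ge0$, with $0^0=1$, we have $\mathbb E\,e^{-xL^1_u-yL^2_u}=e^{-u\Phi(x,y)}$, where
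$$\Phi(x,y)=d_1x+d_2y+\int\{1-(1-p)^x(1-r)^y\}\,d\nu .$$
We normalize environments by $\Phi(1,1)=1$.

Let $\Psi$ be continuous, strictly increasing and unbounded, with $\Psi(0)=0$. The stochastic clocks are
$$K^1_t=L^1_{\Psi(t)},\qquad K^2_t=L^2_{\Psi(t)}. \tag{1}$$
A *group* consists of $k$ subjects who share these clocks:
$$T_i=\inf\{t:K^1_t\ge E_{i,1}\},\qquad C_i=\inf\{t:K^2_t\ge E_{i,2}\},\qquad 1\le i\le k. \tag{2}$$
The thresholds $E_{i,j}$ are independent unit exponentials, independent of the clocks. A shock $(p,r)$ therefore triggers each pending event with probability $p$ and each pending censoring with probability $r$, all independently.

Set
$$a=\Phi(1,0),\qquad b=\Phi(0,1),\qquad \theta=a+b-1=\int pr\,d\nu .$$
Each subject has the joint survival function
$$\mathbb P(T>t,C>s)=\exp\{-a\Psi(t)-b\Psi(s)+\theta\Psi(t\wedge s)\}. \tag{3}$$
For $a,b>0$ this is the normalized max-stable model of [7], in which $\theta$ is both Kendall's tau and $\mathbb P(T=C)$ [7, Corollary 4.5 and Theorem 4.7].

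### 2.2 Binary records and observable rates

We observe only $Z_i=T_i\wedge C_i$ and $\delta_i=\mathbf 1_{\{T_i\le C_i\}}$. At a shock, a subject at risk leaves with mark 1, leaves with mark 0, or stays, with respective probabilities
$$U=p,\qquad V=(1-p)r,\qquad W=1-U-V=(1-p)(1-r).$$
Let $\mathcal P_k$ be the space of polynomials $g(U,V)$ of total degree at most $k$ with $g(0,0)=0$. On this space define
$$\mathcal Lg=d_1\,\partial_Ug(0,0)+d_2\,\partial_Vg(0,0)+\int g(U,V)\,d\nu .$$
In particular, $\mathcal LU=a$ and $\mathcal LV=1-a$.

**Proposition 2.1 (Observable rates).** *On the operational scale $u=\Psi(t)$, the recorded states of the subjects (at risk, mark 1, mark 0) form a homogeneous Markov chain. When $m$ subjects are at risk, exactly $i$ leave with mark 1 and $j$ with mark 0 at rate*
$$\lambda_m(i,j)=\frac{m!}{i!\,j!\,(m-i-j)!}\,\mathcal L\big(U^iV^jW^{m-i-j}\big),\qquad 1\le i+j\le m. \tag{4}$$
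*All assignments of these outcomes to the $m$ subjects are equally likely.*

## 3 Max-Stability of Groups and the Common Clock

The law (3) of one subject does not determine how subjects interact. Among clocks with independent increments, however, (1) is forced by requiring max-stability of whole groups. This is a short consequence of [7, Theorem 3.3]; the sufficiency is well known [11, 14].

**Proposition 3.1 (Max-stable groups).** *Let $(K^1,K^2)$ be a finite, nondecreasing, càdlàg process with independent increments, started at zero. Suppose that $-\log\mathbb E e^{-K^j_t}$ is continuous, strictly increasing and unbounded for $j=1,2$. Define the times by (2), and suppose that $T_1$ and $C_1$ are dependent. Then the survival copula of $(T_1,C_1,\dots,T_k,C_k)$ is max-stable for every $k$ if and only if the clocks have the form (1).*

## 4 Identification

### 4.1 Groups of arbitrary size

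Fix a model (1). Let $\Theta_k$ be the set of values of $\theta$ over all models (1) that give the same law of $(Z_i,\delta_i)_{i\le k}$. The identified set for $b$ is $1-a+\Theta_k$, and (3) then gives the identified sets for the latent survival functions. For $0<a<1$, the result of [7] reads $\Theta_1=[0,a]$.

**Theorem 4.1 (Information in $k$ binary records).** *Two models give the same law of $k$ records if and only if they have the same $\Psi$ and the same $\mathcal L$ on $\mathcal P_k$. The latter condition is equivalent to equality of $\Phi(x,y)$ at all integers $0\le y\le x\le k$.*

*The sets $\Theta_k$ are decreasing intervals, and*
$$\bigcap_{k\ge1}\Theta_k=[\theta_0,\ \theta_0+\nu\{p=1\}],\qquad \theta_0=\int_{\{p<1\}}pr\,d\nu .$$

The unknown loading $b=\Phi(0,1)$ lies one lattice step outside the observed triangle. Identifying it is therefore an extrapolation problem for $\Phi$.

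### 4.2 Sharp identification from pairs

For $x,y\in\{0,1\}$, define the observable quantities
$$c_{xy}=\frac{2\,\mathbb P(Z_1=Z_2,\ \delta_1=x,\ \delta_2=y)}{1+\mathbb P(Z_1=Z_2)} .$$

**Theorem 4.2 (Sharp identified set for pairs).** *We have $\Theta_2=[\underline\theta,\ c_{10}+c_{11}]$, where $\underline\theta=0$ if $c_{10}=0$, and otherwise*
$$\underline\theta=c_{10}+\max\left\{\frac{c_{10}^2}{1-a-c_{10}},\ \frac{c_{10}^3}{c_{00}(a-c_{11})}\right\}. \tag{5}$$

The first term of the maximum is what the second-order bound of [10] gives when it is integrated over shocks and optimized. The cubic term is needed for sharpness.

**Corollary 4.3 (Dependence is visible in pairs).** *If $\nu\{p=1\}=0$, then $T$ and $C$ are independent if and only if $\mathbb P(Z_1=Z_2,\ \delta_1\ne\delta_2)=0$.*

### 4.3 Exact length under bounded shocks

Fix $0<\rho<1$ and restrict attention to environments with $\nu\{p>\rho\}=0$. Equivalently, the jumps of the event clock are at most $-\log(1-\rho)$. The censoring clock is unrestricted.

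Let $w_k(a,\rho)$ be the supremum of $|\theta-\theta'|$ over pairs of such environments that have event loading $a$ and give the same law of $k$ records. With the convention $\mathsf T_{-1}=\mathsf T_1$, put
$$\xi=\frac2\rho-1,\qquad \omega=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}},\qquad D_j=\mathsf T_j(\xi)+\mathsf T_{j-1}(\xi).$$

**Theorem 4.4 (Exact worst-case length).** *For all $k\ge1$ and $0<a<1$,*
$$w_k(a,\rho)=\min_{-\omega\le\gamma\le1}\ \frac{2\{(1-\gamma)^2+4\gamma a/\rho\}}{(1+\gamma)(D_k+\gamma D_{k-1})}. \tag{6}$$
*Moreover,*
$$\max_{0<a<1}w_k(a,\rho)=\frac2{D_k}=\frac{\sqrt\rho}{\mathsf T_{2k-1}(1/\sqrt\rho)} . \tag{7}$$

Taking $\gamma=1$ in (6) gives $w_k(a,\rho)\le a/\mathsf T_{k-1}(\xi)$. The length $a$ found in [7] is thus divided by a factor that grows like $\omega^{-k}$. The proof also gives an explicit observable centre for an interval of length (6) that always contains $\theta$.

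## 5 Inference

We now observe $n$ independent groups of size $k$. For $M>\beta>0$, let $\mathcal E(\beta,M)$ be the class of environments satisfying
$$\log\mathbb E\,e^{\beta(L^1_1+L^2_1)}=\beta(d_1+d_2)+\int(W^{-\beta}-1)\,d\nu\le M. \tag{8}$$
This class allows unbounded jumps and infinitely many small shocks.

### 5.1 Estimation strategy

An *exit* is a time at which at least one member of a group leaves. It has a triple $(m,i,j)$ as in Proposition 2.1. For a function $f(m,i,j)$, let $\Sigma(f;m_0)$ be the sum of $f$ over all exits with $m>m_0$, in all groups. Define
$$f_0(m,i,j)=\frac{i+j}m,\qquad \mathcal R(f;m_0)=\frac{\Sigma(f;m_0)}{\Sigma(f_0;m_0)} .$$
The denominator is a Nelson–Aalen measure of elapsed operational time, so the ratio does not involve $\Psi$.

At a shock, $i/m$ estimates $p$ and $j/(m-i)$ estimates $r$. The second estimate is unavailable when $i=m$, and we compensate with polynomial weights. For $P(s)=\sum_lP_ls^l$ of degree less than $m$, put
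$$\widehat P_m(y)=\sum_lP_l\frac{(y)_l}{(m-1)_l},$$
where $(y)_l$ is the falling factorial. This is the unique unbiased estimator of $P(s)$ based on a $\mathrm{Bin}(m-1,s)$ variable. When $P(0)=0$, define
$$f_P(m,i,j)=\frac im\cdot\frac j{m-i}\,\widehat P_m(m-i)\quad\text{if }ij>0,$$
and $f_P=0$ otherwise. We shall see that $\mathcal R(f_P;m_0)$ estimates $\int pr\,P(1-p)\,d\nu$.

Let $q=\lceil\beta\rceil$ and suppose that $k\ge\max(16,4q)$. Set $k_1=\lfloor\sqrt k\rfloor$ and $k_2=\lfloor k/4\rfloor$. Let $\ell$ be the largest integer with $q\ell\le k_2$ and $36^{q(\ell-1)}\le n^{1/8}$. Define the polynomials
$$F_\ell(x)=\frac{1-\mathsf T_\ell(1-2x)}{2\ell^2x},\qquad R_1(s)=(1-s)^{k_1},\qquad R_2(s)=(1-s)^{k_2}F_\ell\Big(\frac{k_2s}{6q\ell}\Big)^q .$$
The estimators are
$$\widehat a=\mathcal R(i/m;k_1),\qquad \widehat\theta=\mathcal R(f_{1-R_1};k_1)+\mathcal R(f_{R_1-R_2};2k_2),\qquad \widehat b=1-\widehat a+\widehat\theta, \tag{9}$$
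each finally truncated to $[0,1]$. For smaller $k$, set them equal to zero.

The first term of $\widehat\theta$ uses a long stretch of each group's history. The second corrects for severe shocks, using only exits from nearly complete groups.

### 5.2 The minimax rate

**Theorem 5.1 (Minimax rate for all designs).** *Let $M>\beta>0$ and*
$$\varepsilon_{n,k}=\frac1{\sqrt{n\log(ek)}}+\frac1{[k\min\{k,\log(en)\}]^{\beta}} .$$
*For all $n,k\ge1$ and every clock $\Psi$,*
$$\inf_{\widetilde\theta}\ \sup_{\mathcal E(\beta,M)}\ \big\{\mathbb E(\widetilde\theta-\theta)^2\big\}^{1/2}\asymp\varepsilon_{n,k},$$
*with constants depending only on $\beta$ and $M$. The same holds for $b$. The lower bound holds when $\Psi$ is known. The upper bound is attained by (9), which uses neither $\Psi$ nor $M$.*

Uniformly consistent estimation is therefore possible if and only if $k\to\infty$. For $k=1$ the risk stays bounded away from zero, in agreement with [7, Corollary 4.6]. For fixed $k$ and $n\to\infty$ it levels off at order $k^{-2\beta}$. A single group gives the rate $(\log k)^{-1/2}$.

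**Corollary 5.2 (Optimal group size).** *With at most $N$ subjects in total, the best minimax rate over all designs $nk\le N$ is $(N\log^2N)^{-\beta/(2\beta+1)}$ as $N\to\infty$. It is attained with $k\asymp(N\log^2N)^{1/(2\beta+1)}/\log N$ and $n=\lfloor N/k\rfloor$.*

## 6 Numerical Illustration

Table 1 evaluates (7).

**Table 1.** Largest possible length of the identified set for $\theta$ or $b$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $\rho=0.5$ | $1/2$ | $1/10$ | $1/58$ | $1/338$ | $1/1970$ |
| $\rho=0.9$ | $0.900$ | $0.623$ | $0.356$ | $0.190$ | $0.099$ |

The entry $1/10$ is attained by the following two environments, both with $d_2=0$.

- The first has $d_1=0.1$, mass $0.6$ at $(p,r)=(1/2,1)$ and mass $0.3$ at $(0,1)$. It has $\theta=0.3$.
- The second has $d_1=0$, mass $0.8$ at $(1/4,1)$ and mass $0.4$ at $(1/2,0)$. It has $\theta=0.2$.

Both give $a=0.4$, $c_{11}=c_{10}=0.15$ and $c_{00}=0.45$. Theorem 4.2 yields $\Theta_2=[0.2,0.3]$, whereas $\Theta_1=[0,0.4]$.

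## 7 Conclusion and Discussion

A binary record hides a tie between the event and the censoring of one subject. It does not hide a tie between the event of one subject and the censoring of another. In a shared Cox environment the same shocks produce both kinds, and the results above measure how well the second kind determines the first. If ties are coded as censorings instead, the roles of $T$ and $C$ are exchanged, and the same results apply to the event loading $a$.

The analysis assumes exchangeable subjects within groups, max-stability at the group level, and exactly recorded times. Rounding would create additional ties and needs separate treatment. For $k\ge3$ we have determined the worst-case length under bounded shocks, but no closed form for the endpoints at a given law.

## A Proofs

### A.1 Proof of Proposition 2.1

Work on the operational scale. Given the history up to time $u$, the residual values of the uncrossed thresholds are independent unit exponentials, independent of the later Poisson points. The set of uncrossed thresholds is therefore a homogeneous Markov chain.

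Any given $x'$ uncrossed event thresholds and $y'$ uncrossed censoring thresholds all survive a further time $h$ with probability $e^{-h\Phi(x',y')}$. Apply inclusion–exclusion and let $h\downarrow0$. When $x$ and $y$ thresholds of the two types are uncrossed, exactly a given nonempty set of $i$ and $j$ of them is crossed at rate
$$d_1\mathbf 1_{\{(i,j)=(1,0)\}}+d_2\mathbf 1_{\{(i,j)=(0,1)\}}+\int p^i(1-p)^{x-i}r^j(1-r)^{y-j}\,d\nu .$$

A subject at risk receives mark 1 if its event threshold is crossed, and mark 0 if only its censoring threshold is crossed. Summing over the unrecorded crossings gives the rate $\mathcal L(U^iV^jW^{m-i-j})$ for each recorded transition. This depends only on the recorded state, so the recorded process is Markov. Counting the assignments gives (4). ∎

### A.2 Proof of Proposition 3.1

Under (1), minus the logarithm of the joint survival function of the $\Psi(T_i)$ and $\Psi(C_i)$ is a sum of gaps between the ordered arguments, each multiplied by a value of $\Phi$. It is homogeneous of degree one and the margins are exponential, so the copula is max-stable.

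Conversely, write $\Lambda_t(x,y)=-\log\mathbb Ee^{-xK^1_t-yK^2_t}$. Independent increments give
$$\mathbb P(T>t,C>s)=\exp\{-\Lambda_t(1,0)-\Lambda_s(0,1)+\Gamma(t\wedge s)\},$$
where $\Gamma(t)=\Lambda_t(1,0)+\Lambda_t(0,1)-\Lambda_t(1,1)$ is not identically zero. For such a law, Theorem 3.3 of [7] states that max-stability forces $\Lambda_t(1,0)$ and $\Lambda_t(0,1)$ to be positive multiples of $\Psi(t):=\Lambda_t(1,1)$.

For integers $x,y\ge0$, the number $e^{-\Lambda_t(x,y)}$ is the probability that $T_1,\dots,T_x,C_1,\dots,C_y$ all exceed $t$. Each of these times has a survival function that is a fixed power of $e^{-\Psi(t)}$. Max-stability of their copula gives $\Lambda_t(x,y)=\Phi(x,y)\Psi(t)$ for a constant $\Phi(x,y)$.

By independent increments, the mixed moments of $(e^{-(K^1_t-K^1_s)},e^{-(K^2_t-K^2_s)})$ depend only on $\Psi(t)-\Psi(s)$. Moments determine a law on $[0,1]^2$. Hence $K\circ\Psi^{-1}$ has stationary increments and is a subordinator. Its Lévy–Itô representation is (1). ∎

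### A.3 Proof of Theorem 4.1

The law of the records determines $\Psi(t)=-\log\mathbb P(Z_1>t)$, and then the rates $\lambda_k(i,j)$ out of the initial state. The polynomials $U^iV^jW^{k-i-j}$ with $1\le i+j\le k$ form a basis of $\mathcal P_k$, so $\mathcal L$ is determined on $\mathcal P_k$. Conversely, $\Psi$ and this restriction of $\mathcal L$ determine all the rates (4), and hence the law.

For $0\le y\le x$ we have $\Phi(x,y)=\mathcal L\{1-(1-U)^{x-y}W^y\}$. These polynomials span $\mathcal P_k$ as $x$ ranges up to $k$, which proves the second description.

Both $\mathcal L$ and $\theta$ are linear in $(d_1,d_2,\nu)$, so the sets $\Theta_k$ are decreasing intervals. For $k\ge2$, the quantities
$$\int(p-p^k)r\,d\nu=\mathcal L\{V(U+\dots+U^{k-1})\},\qquad \int p^k\,d\nu=\mathcal L(U^k)$$
are identified. Since $0\le p^kr\le p^k$, every point of $\Theta_k$ lies between the first quantity and the sum of the two. By dominated convergence, these bounds tend to $\theta_0$ and $\theta_0+\nu\{p=1\}$.

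Finally, moving all the mass on $\{p=1\}$ to a point $(1,r_0)$ leaves $\mathcal L$ unchanged and gives $\theta=\theta_0+r_0\nu\{p=1\}$. Every point of the limiting interval therefore belongs to every $\Theta_k$. ∎

### A.4 Proof of Theorem 4.2 and Corollary 4.3

Let $c=\int(U+V)^2d\nu$. A pair has its first exit at rate $\mathcal L(1-W^2)=2-c$, and a double exit at rate $c$. Thus $2-c=2/\{1+\mathbb P(Z_1=Z_2)\}$, and
$$c_{11}=\int U^2d\nu,\qquad c_{10}=\int UV\,d\nu,\qquad c_{00}=\int V^2d\nu .$$

*Validity.* Write $s=1-p$. Then $c_{10}=\int psr\,d\nu$ and
$$\theta=c_{10}+\int p^2r\,d\nu\le c_{10}+c_{11}.$$
The Cauchy–Schwarz and Hölder inequalities give
$$c_{10}^2\le\int p^2r\,d\nu\int s^2r\,d\nu,\qquad c_{10}^3\le\int p^2r\,d\nu\int s^2r^2\,d\nu\int ps\,d\nu .$$
Here $\int s^2r\,d\nu\le1-a-c_{10}$, $\int s^2r^2d\nu=c_{00}$ and $\int ps\,d\nu\le a-c_{11}$. Hence $\theta\ge\underline\theta$.

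*Sharpness.* Put
$$e_1=\mathcal L(UW)=a-c_{11}-c_{10}\ge0,\qquad e_0=\mathcal L(VW)=1-a-c_{10}-c_{00}\ge0.$$
It suffices to match $\mathcal L$ on the basis $U^2,UV,V^2,UW,VW$ of $\mathcal P_2$. This also preserves the normalization.

Suppose that $c_{10}>0$, so that $c_{00}>0$. Choose
$$0\le\kappa\le\kappa^*:=\min(e_1/c_{10},\,e_0/c_{00}),\qquad 0\le r_0\le1,$$
and set $z=c_{10}+(1+\kappa)c_{00}$. Place mass $z^2/c_{00}$ at $(p,r)=(c_{10}/z,\,1/(1+\kappa))$. At this point $(U,V,W)=(c_{10},c_{00},\kappa c_{00})/z$, so its contributions to the five values are
$$c_{10}^2/c_{00},\quad c_{10},\quad c_{00},\quad \kappa c_{10},\quad \kappa c_{00}.$$
Place a further mass $c_{11}-c_{10}^2/c_{00}$, which is nonnegative by Cauchy–Schwarz, at $(1,r_0)$. Take $d_1=e_1-\kappa c_{10}$ and $d_2=e_0-\kappa c_{00}$. All five values now match, and
$$\theta=c_{10}+\frac{c_{10}^2}{(1+\kappa)c_{00}}+r_0\Big(c_{11}-\frac{c_{10}^2}{c_{00}}\Big).$$
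The choice $(\kappa,r_0)=(\kappa^*,0)$ gives (5), and $(0,1)$ gives $c_{10}+c_{11}$. Since $\Theta_2$ is an interval, it contains every intermediate value.

If $c_{10}=0$, take mass $c_{00}$ at $(0,1)$, mass $c_{11}$ at $(1,r_0)$ and drifts $(e_1,e_0)$. This gives $\theta=r_0c_{11}$.

For the corollary, (3) shows that independence means $\theta=0$. When $\nu\{p=1\}=0$, the integrals $\theta=\int pr\,d\nu$ and $c_{10}=\int p(1-p)r\,d\nu$ vanish together. ∎

### A.5 Proof of Theorem 4.4

*Step 1: extremal polynomials.* Write $x=2p/\rho-1$. For $\gamma\in[-\omega,1]$ define
$$v_\gamma(p)=1+\gamma^2+2\gamma x=(1-\gamma)^2+4\gamma p/\rho,$$
$$A_\gamma(p)=\mathsf T_k(x)+2\gamma\mathsf T_{k-1}(x)+\gamma^2\mathsf T_{k-2}(x),\qquad B(p)=\mathsf T_{k-1}(x).$$
Since $\omega+\omega^{-1}=2\xi$,
$$\big(v_\gamma(1),v_\gamma(0)\big)=\big((\gamma+\omega)(\gamma+\omega^{-1}),\ (1-\gamma)^2\big).$$
This vector is nonzero and nonnegative. By continuity, it takes every direction in the closed positive quadrant as $\gamma$ varies.

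For $p\in[0,\rho]$, write $x=\cos\phi$ with $0\le\phi\le\pi$. Then
$$A_\gamma(p)=\operatorname{Re}\{e^{\mathrm ik\phi}(1+\gamma e^{-\mathrm i\phi})^2\},\qquad v_\gamma(p)=|1+\gamma e^{-\mathrm i\phi}|^2 .$$
Thus $|A_\gamma|\le v_\gamma$ and $|B|\le1$ on $[0,\rho]$. If $\gamma<1$, the phase $k\phi+2\arg(1+\gamma e^{-\mathrm i\phi})$ moves continuously from $0$ to $k\pi$. There are then points $\rho\ge p_0>\dots>p_k\ge0$ with
$$A_\gamma(p_j)=(-1)^jv_\gamma(p_j). \tag{10}$$
The Chebyshev recurrence gives
$$N_\gamma:=A_\gamma(1)+v_\gamma(1)B(1)=(1+\gamma)(D_k+\gamma D_{k-1})>0 .$$
The right side of (6) is therefore $w^*=\min_\gamma2v_\gamma(a)/N_\gamma$.

*Step 2: upper bound.* The polynomial $p-\{A_\gamma(p)+v_\gamma(1)pB(p)\}/N_\gamma$ has degree at most $k$ and vanishes at $p=1$. Write it as $(1-p)G(p)$ and set
$$g(U,V)=v_\gamma(1)\,UB(U)/N_\gamma+VG(U)\in\mathcal P_k .$$
Substituting $U=p$ and $V=(1-p)r$ gives
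$$N_\gamma\{pr-g(U,V)\}=rA_\gamma(p)-v_\gamma(1)(1-r)pB(p).$$
For $p\le\rho$, the absolute value of the right side is at most
$$rv_\gamma(p)+v_\gamma(1)(1-r)p=v_\gamma(1)U+v_\gamma(0)V .$$
Also $N_\gamma|\partial_Ug(0,0)|\le v_\gamma(1)$ and $N_\gamma|\partial_Vg(0,0)|=|A_\gamma(0)|\le v_\gamma(0)$. Consequently
$$|\theta-\mathcal Lg|\le\frac{v_\gamma(1)a+v_\gamma(0)(1-a)}{N_\gamma}=\frac{v_\gamma(a)}{N_\gamma}.$$
Since $\mathcal Lg$ is identified, $w_k(a,\rho)\le w^*$.

*Step 3: extrapolation measures.* Given decreasing nodes in $[0,\rho]$, Lagrange interpolation evaluated at $1$ defines a signed measure on those nodes. Its weights alternate in sign, beginning with a positive weight.

Apply this to $k$ nodes at which $B$ equals $1,-1,1,\dots$ in turn. We obtain a signed measure $\varsigma$ such that $\int f\,d\varsigma=f(1)$ for $\deg f\le k-1$, with total variation $\|\varsigma\|=\int B\,d\varsigma=B(1)$.

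Let $\mathcal S$ be the convex set of finitely supported signed measures $\sigma$ on $[0,\rho]$ such that $\int f\,d\sigma=f(1)$ for $\deg f\le k$. For $\sigma\in\mathcal S$, put
$$J(\sigma)=\Big(B(1)+\int p\,d|\sigma|,\ \int(1-p)\,d|\sigma|\Big).$$
For $\gamma<1$, the nodes in (10) give $\sigma_\gamma\in\mathcal S$ with $\int v_\gamma\,d|\sigma_\gamma|=\int A_\gamma\,d\sigma_\gamma=A_\gamma(1)$. Hence
$$\inf_{\sigma\in\mathcal S}\{v_\gamma(1)J_1(\sigma)+v_\gamma(0)J_2(\sigma)\}\le N_\gamma. \tag{11}$$
This also holds at $\gamma=1$, because $v_1(0)=0$ and $J_1(\sigma_\gamma)\le N_\gamma/v_\gamma(1)\to N_1/v_1(1)$ as $\gamma\uparrow1$.

Let $0<w<w^*$. We claim that some $\sigma\in\mathcal S$ satisfies
$$wJ_1(\sigma)\le2a,\qquad wJ_2(\sigma)\le2(1-a). \tag{12}$$
The components of $J$ are convex, so $J(\mathcal S)+\mathbb R_+^2$ is convex. If the claim fails, the point $(2/w)(a,1-a)$ can be separated from this set by a nonzero vector with nonnegative entries. That vector is proportional to $(v_\gamma(1),v_\gamma(0))$ for some $\gamma$. Then (11) gives $2v_\gamma(a)/w\le N_\gamma$, contradicting $w<w^*$.

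*Step 4: two indistinguishable environments.* Take $\sigma$ satisfying (12), and write $\sigma^\pm$ and $\varsigma^\pm$ for positive and negative parts. For each sign, form a triple with:

- the measure $w\sigma^\pm(dp)$ on the line $r=1$;
- the measure $w\varsigma^\mp(dp)/p$ on $\{r=0,\ p>0\}$;
- the drifts $d_1=w\varsigma^\mp\{0\}$ and $d_2=0$.

For $g\in\mathcal P_k$, the quotient $g(p,0)/p$ is a polynomial of degree at most $k-1$, with value $\partial_Ug(0,0)$ at zero. Therefore
$$(\mathcal L^+-\mathcal L^-)g=w\int g(p,1-p)\,d\sigma-w\int\frac{g(p,0)}p\,d\varsigma=w\{g(1,0)-g(1,0)\}=0 .$$
On the other hand, $\theta^+-\theta^-=w\int p\,d\sigma=w$.

Averaging over the two signs gives $\mathcal L^\pm U=wJ_1(\sigma)/2\le a$ and $\mathcal L^\pm V=wJ_2(\sigma)/2\le1-a$. Add the same drifts to both triples to raise these values to $a$ and $1-a$. The resulting environments are normalized and, by Theorem 4.1, give the same law of $k$ records. Letting $w\uparrow w^*$ proves (6).

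*Step 5: the maximum over $a$.* Taking $\gamma=0$ shows that $w_k(a,\rho)\le2/D_k$. Since $J_1(\sigma_0)+J_2(\sigma_0)=D_k$, Step 4 applies with $\sigma=\sigma_0$, $w=2/D_k$ and $a=J_1(\sigma_0)/D_k\in(0,1)$. Finally, if $\cosh t=\rho^{-1/2}$, then $\xi=\cosh2t$ and $D_k=2\cosh t\,\cosh\{(2k-1)t\}$. This proves (7). ∎

### A.6 Proof of Theorem 5.1: upper bound

Constants implied by $\lesssim$ depend only on $\beta$ and $M$. We may assume that $k$ exceeds any fixed $k_0(\beta,M)$, since otherwise $\varepsilon_{n,k}\ge k_0^{-2\beta}$ and the error is at most one. Truncation can only reduce the error, so we study the untruncated estimators.

Note that $\ell\asymp\min\{k,\log(en)\}$. With $s=1-p$, we have $ps^{-\beta}\le p+W^{-\beta}-1$, so (8) gives
$$\int ps^{-\beta}\,d\nu\le1+M. \tag{13}$$

*Step 1: sums over exits.* Consider one group, and let $\zeta$ be the operational time it spends with more than $m_0$ subjects at risk. Suppose that, for all $m_0<m\le k$,
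$$\sum_{i,j}\lambda_m(i,j)f(m,i,j)=\mu,\qquad \sum_{i,j}\lambda_m(i,j)f(m,i,j)^2\le v.$$
We then say that $f$ has *mean rate* $\mu$ and *quadratic rate* at most $v$. The compensated sum of $f$ over exits is a square-integrable martingale. Its isometry gives
$$\mathbb E\{\Sigma(f;m_0)-\mu\zeta\}=0,\qquad \mathbb E\{\Sigma(f;m_0)-\mu\zeta\}^2\le v\,\mathbb E\zeta . \tag{14}$$
For $n$ independent groups these variances add.

By (4), $i/m$ has mean rate $a$, while $f_0$ has mean rate $1$ and quadratic rate at most $1$. Within one group, the sum of $f_0$ is at most $\sum_{l\le k}1/l$. Hence, for every $m_0\ge0$,
$$\mathbb E\zeta\le\log(ek). \tag{15}$$

Now let $(I,J)$ be the counts produced by a shock $(p,r)$ among $m$ subjects, and let $Y\sim\mathrm{Bin}(m-1,s)$. Given $I$, the count $J$ is $\mathrm{Bin}(m-I,r)$. Also $\mathbb E\{(I/m)\varphi(m-I)\}=p\,\mathbb E\varphi(Y)$ for any $\varphi$. If $P(0)=0$, then $\widehat P_m(0)=0$, and so
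$$\mathbb Ef_P(m,I,J)=pr\,P(s),\qquad \mathbb Ef_P(m,I,J)^2\le p\,\mathbb E\widehat P_m(Y)^2. \tag{16}$$
Exits caused by the drifts have $ij=0$. The rates of $f_P$ are therefore obtained by integrating (16) against $\nu$.

*Step 2: the polynomials.* We show that, for $m>2k_2$ and $0<s\le1$,
$$|R_2(s)|\lesssim(k\ell s)^{-\beta},\qquad \mathbb E\widehat R_{2,m}(Y)^2\lesssim n^{1/8}(ks)^{-\beta}. \tag{17}$$
Put $d=q\ell\le k_2$ and $x=k_2s/(6d)$. Since $F_\ell(\sin^2\phi)=\sin^2(\ell\phi)/(\ell\sin\phi)^2$, we have $F_\ell(0)=1$ and
$$0\le F_\ell(x)\le\min\{1,(\ell^2x)^{-1}\}\qquad(0<x\le1).$$
As $q\ge\beta$, this proves the first bound in (17) when $x\le1$.

The coefficients of $\mathsf T_\ell(1-2x)$ alternate in sign, and their absolute values sum to $\mathsf T_\ell(3)\le6^\ell$. Thus $F_\ell(x)^q=\sum_{l\le d}\alpha_lx^l$ with $\sum|\alpha_l|\le6^d$. When $x\ge1$, we have $k_2s\ge6d$, and
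$$|R_2(s)|\le6^dx^de^{-k_2s}\le e^{k_2s/3+k_2s/6-k_2s}\lesssim(k_2s)^{-2\beta}\lesssim(k\ell s)^{-\beta}.$$

For the second bound, let $Y_1$ and $Y_2$ count the successes in two disjoint sets of $k_2$ trials among the $m-1$ trials defining $Y$. The statistic
$$H=\mathbf 1_{\{Y_2=0\}}\sum_{l\le d}\alpha_l\Big(\frac{k_2}{6d}\Big)^l\frac{(Y_1)_l}{(k_2)_l}$$
is unbiased for $R_2(s)$. By sufficiency and uniqueness, $\widehat R_{2,m}(Y)=\mathbb E(H\mid Y)$. Since $(Y_1)_l/(k_2)_l\le(Y_1/k_2)^l$, we have $|H|\le6^de^{Y_1/6}\mathbf 1_{\{Y_2=0\}}$. Therefore
$$\mathbb EH^2\le36^d\exp\{k_2s(e^{1/3}-1)-k_2s\}\le36^de^{-k_2s/2}.$$
The choice of $\ell$ gives $36^d\lesssim n^{1/8}$, which completes the proof of (17).

Similarly, for $m>k_1$, the variable $\widehat R_{1,m}(Y)$ is the conditional probability that $k_1$ given trials all fail. It lies in $[0,1]$, and
$$\mathbb E\widehat R_{1,m}(Y)^2\le R_1(s)\lesssim(k_1s)^{-\beta}. \tag{18}$$

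Let $\theta_1$ and $\theta_2$ be the mean rates of $f_{1-R_1}$ and $f_{R_1-R_2}$. By (13), (16) and (17),
$$|\theta-\theta_1-\theta_2|=\Big|\int pr\,R_2(s)\,d\nu\Big|\lesssim(k\ell)^{-\beta}. \tag{19}$$

*Step 3: the ratios with $m_0=k_1$.* Let $f$ be $i/m$ or $f_{1-R_1}$, with mean rate $\mu$. In both cases $0\le f\le f_0$. Thus $|f-\mu f_0|\le f_0$ and $|\mathcal R(f;k_1)-\mu|\le1$. Applying (14) and (15) to $f-\mu f_0$ gives
$$\mathbb E\{\Sigma(f;k_1)-\mu\Sigma(f_0;k_1)\}^2\le n\log(ek). \tag{20}$$

To control the denominator, put $u_0=\beta\log k/(8M)$. By (8) and Markov's inequality, $L^1_{u_0}+L^2_{u_0}$ exceeds $\frac14\log k$ with probability at most $k^{-\beta/8}$. Otherwise, the number at risk at time $u_0$ is conditionally binomial with mean at least $k^{3/4}\ge2k_1$. Chebyshev's inequality gives
$$\pi:=\mathbb P(\zeta\le u_0)\le k^{-\beta/8}+4k^{-3/4}.$$
We may assume that this bound is at most $1/4$. Then, except with probability $16\pi/n$, at least half of the groups have $\zeta>u_0$, and the sum of their durations is at least $nu_0/2$. Applying (14) to $f_0$ yields
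$$\mathbb P\{\Sigma(f_0;k_1)<nu_0/4\}\le\frac{16\pi}n+\frac{16\log(ek)}{nu_0^2}\lesssim\frac1{n\log(ek)} .$$
Together with (20), this proves
$$\mathbb E\{\mathcal R(f;k_1)-\mu\}^2\lesssim\frac1{n\log(ek)} . \tag{21}$$

*Step 4: the ratio with $m_0=2k_2$.* Since $k/3\le2k_2\le k/2$, each group contributes between $1/2$ and $3$ to $\Sigma(f_0;2k_2)$. In particular $\mathbb E\zeta\le3$.

By (13) and (16)–(18), we have $|\theta_2|\lesssim k^{-\beta/2}$, and the quadratic rate of $f_{R_1-R_2}$ is $\lesssim k^{-\beta/2}+n^{1/8}k^{-\beta}$. Applying (14) to $f_{R_1-R_2}-\theta_2f_0$ gives
$$\mathbb E\{\mathcal R(f_{R_1-R_2};2k_2)-\theta_2\}^2\lesssim n^{-1}k^{-\beta/2}+n^{-7/8}k^{-\beta}. \tag{22}$$
The first term is $\lesssim1/\{n\log(ek)\}$. If $k^\beta\ge n^{1/4}$, the second term is no larger than the first. Otherwise it is at most $n^{-5/8}k^{-2\beta}\lesssim\{k\log(en)\}^{-2\beta}$.

Combining (19), (21) and (22) proves the bound for $\widehat\theta$. Since (21) also covers $\widehat a$, the bound for $\widehat b$ follows. ∎

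### A.7 Proof of Theorem 5.1: lower bound

Fix $\Psi$. We use Le Cam's two-point inequality: if two laws have total variation distance at most $1/2$ and their parameters differ by $t$, then the maximal mean squared error of any estimator is at least $t^2/16$.

*Step 1: a pair of environments.* Let $1\le d\le k$ be an integer, let $0<s_1\le1/2$, and set $s_0=s_1/(4d^2)$. Lagrange interpolation at the $d+1$ Chebyshev extremal points of $[s_0,s_1]$ gives a signed measure $\varsigma$ with $\int f\,d\varsigma=f(0)$ for $\deg f\le d$. Its weights alternate, so
$$\|\varsigma\|=\mathsf T_d\Big(\frac{s_1+s_0}{s_1-s_0}\Big)\le\Big(\frac{2d+1}{2d-1}\Big)^d\le e^2<8 .$$
Define a signed measure $\sigma$ on the shocks $(p,r)$ by
$$\int\varphi\,d\sigma=\int\{\varphi(1-s,1/2)-\varphi(1-s,0)\}\,\varsigma(ds).$$
Then $\|\sigma\|\le16$, $\int pr\,d\sigma=1/2$, and $W\ge s_0/2$ on the support of $\sigma$. For $g\in\mathcal P_d$,
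$$\int g(U,V)\,d\sigma=g(1,0)-g(1,0)=0 . \tag{23}$$

For $0<h\le1$ and a small constant $c=c(\beta,M)>0$, put
$$\eta=cs_0^\beta,\qquad \nu^\pm=\eta(2|\sigma|\pm h\sigma),\qquad d_1=d_2=\frac12\Big\{1-\int(1-W)\,d\nu^\pm\Big\}.$$
By (23), the drifts and the loading $a$ do not depend on the sign. Each $\nu^\pm$ has mass at most $48\eta$. For small $c$, the drifts are therefore nonnegative, and the left side of (8) is at most $\beta+48c\,2^\beta\le M$. Both environments belong to $\mathcal E(\beta,M)$, and
$$\theta^+-\theta^-=b^+-b^-=\eta h .$$

*Step 2: the first term of the rate.* Take $d=1$, $s_1=1/2$ and $h=\{n\log(ek)\}^{-1/2}$. Let $\pi_m(i,j)$ be the integral against $|\sigma|$ of the multinomial probability in (4). Then $|\lambda_m^+-\lambda_m^-|\le2\eta h\pi_m$ and $\lambda_m^-\ge\eta\pi_m$, so
$$\sum_{i,j}\frac{(\lambda^+_m-\lambda^-_m)^2}{\lambda^-_m}\le64\eta h^2 .$$
For one group, the Kullback–Leibler divergence between the two chains is the expected integral, up to absorption, of
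$$\sum_{i,j}\{\lambda_m^+\log(\lambda_m^+/\lambda_m^-)-\lambda_m^++\lambda_m^-\}.$$
This sum is bounded by the preceding one. By (15) with $m_0=0$, the divergence for $n$ groups is at most $64\eta h^2n\log(ek)=64\eta$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. The parameter gap is of order $\{n\log(ek)\}^{-1/2}$.

*Step 3: the second term of the rate.* Take
$$h=1,\qquad d=\min\{k,\lceil\log_2(2n)\rceil\},\qquad s_1=\frac d{4ek}.$$
The gap $\eta=c(16ekd)^{-\beta}$ has the required order. If $d=k$, the two laws coincide by (23) and Theorem 4.1.

Otherwise $2^{-d}\le1/n$. With $y=m-i$,
$$\lambda^+_m(i,j)-\lambda^-_m(i,j)=2\eta\Big\{\binom yj2^{-y}-\mathbf 1_{\{j=0\}}\Big\}\int\binom mys^y(1-s)^{m-y}\,\varsigma(ds).$$
The expression in braces vanishes if $y=0$. In general, its absolute values sum over $j$ to at most $2$. For $y\ge1$, expand
$$\binom mys^y(1-s)^{m-y}=\sum_{l=y}^m(-1)^{l-y}\binom ml\binom ly s^l .$$
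The terms with $1\le l\le d$ integrate to zero against $\varsigma$. Hence
$$\sum_{i,j}|\lambda^+_m-\lambda^-_m|\le32\eta\sum_{l>d}\binom ml(2s_1)^l\le32\eta\sum_{l>d}\Big(\frac{2eks_1}l\Big)^l\le32\eta\,2^{-d}.$$
Couple the two chains through the common part of their rates. By (15), they separate in one group with probability at most $32\eta2^{-d}\log(ek)$. The total variation distance for $n$ groups is thus at most $32c\,k^{-\beta}\log(ek)$. For small $c$ this is below $1/2$, uniformly in $k$.

The larger of the two gaps is comparable to $\varepsilon_{n,k}$, which proves the lower bound for both $\theta$ and $b$. ∎

### A.8 Proof of Corollary 5.2

If $nk\le N$ and $z=k\log(eN)$, then
$$\varepsilon_{n,k}\ge\Big\{\frac z{N\log^2(eN)}\Big\}^{1/2}+z^{-\beta}\ge\{N\log^2(eN)\}^{-\beta/(2\beta+1)} .$$
For the stated design, both $n$ and $k$ eventually exceed a positive power of $N$. Thus $\log(ek)\asymp\min\{k,\log(en)\}\asymp\log N$, and both terms of $\varepsilon_{n,k}$ have the order of this lower bound. ∎
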